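# Swap search with memory attains the Greedy guarantee for the Maximum Coverage Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Swap Local Search guarantees only about half of the optimum of the Maximum Weighted Coverage problem (MCP), whereas Greedy Search guarantees $1-e^{-1}$. We show that swaps can close this gap. We give a randomised search with memory that always has exactly $p$ bases open, makes at most one swap per step, and observes only the value of its current solution. In polynomial time it attains the Greedy guarantee in expectation. If the instance changes at every step, in any way fixed in advance, the guarantee holds for the average value against the best fixed solution, up to a vanishing additive term. No such search exists for general submodular functions.

*Keywords:* Maximum Weighted Coverage problem; Swap Local Search; Worst-case performance; Value oracle; Bandit feedback

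## 1. Introduction

An instance of the Maximum Weighted Coverage problem (MCP) consists of a set $\mathcal I$ of $n$ bases, a finite set $\mathcal J$ of demand points, and an integer $p$ with $2\le p\le n$. Point $j$ has demand $d_j\ge 0$ and is covered by the bases in $N_j\subseteq\mathcal I$. The goal is to maximise the *coverage function*

$$f(S)=\sum_{j\in\mathcal J:\;S\cap N_j\neq\emptyset} d_j$$

over all sets $S$ of exactly $p$ distinct bases. We call these sets *complete solutions* and write $\theta^*$ for the maximum. The problem is a standard model for locating ambulances [3].

Greedy Search finds a solution of value at least $\gamma_p\theta^*$, where $\gamma_p=1-(1-1/p)^p>1-e^{-1}$ [14]. The constant cannot be improved.

**Theorem 1** (Feige [7]). *For every $\epsilon>0$, approximating the MCP within a factor $1-e^{-1}+\epsilon$ is NP-hard.*

Kerkkamp and Aardal [12] report that Swap Local Search beats Greedy Search in experiments, and they ask whether it is as good in the worst case. For the classical method the answer is no. We ask the question for the whole family of methods that move between complete solutions by swaps and are guided by the objective values they meet.

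### 1.1. Swap search performance guarantees

A swap closes one base and opens another. A complete solution is a $\rho$-Swap local maximum if no exchange of at most $\rho$ bases improves it.

**Theorem 2** (Kerkkamp, Aardal [12]). *For $1\le\rho<p$, every $\rho$-Swap local maximum of the MCP has value at least $\frac{p}{2p-\rho}\theta^*$, and this bound is attained.*

For fixed $\rho$ this ratio tends to $1/2$. The same constant limits gradient ascent on continuous submodular functions [11].

The known methods that reach $1-e^{-1}$ use more than the values of complete solutions. Greedy Search and its online version [18] evaluate smaller sets. The non-oblivious local search of Filmus and Ward [8] counts how often each point is covered. The swap process of [10] evaluates random subsets of its current solution. Methods based on independent sampling [6, 9, 15] produce sets of varying size.

The restriction to complete solutions has real consequences. The recent preprint [20] determines the optimal ratios for submodular functions when only feasible sets may be queried, including sets of one fixed size. For general non-decreasing submodular functions, polynomially many evaluations of complete solutions cannot beat $1/2$ by a constant (see also Proposition 10). For the MCP under this restriction, the best published guarantee that we know of is Theorem 2.

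We use the following model. Let $f_1,\dots,f_T$ be coverage functions on $\mathcal I$, fixed in advance, with values in $[0,1]$ on complete solutions. They may have different demand points, demands and sets $N_j$.

A *swap search* knows only $\mathcal I$, $p$ and $T$, and starts at an arbitrary complete solution $S_0$. In step $t$ it chooses a complete solution $S_t$ with $|S_t\setminus S_{t-1}|\le1$ and is told the number $f_t(S_t)$. It may use randomness and memory, and it may make swaps that lower the objective. We compare it with

$$\theta_T^*=\max_{|O|=p}\ \sum_{t=1}^T f_t(O).$$

For example, $f_t$ can describe a single emergency call. The provider then keeps all $p$ ambulances at distinct bases, relocates at most one between calls, and learns only whether each call was reached in time.

### 1.2. Contribution

Our main result is that a swap search can match Greedy Search. Running times count operations on real numbers. Exponentials and the root of one monotone equation in one variable are treated as exact.

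**Theorem 3.** *There are randomised swap searches, using time polynomial in $n$ per step, with the following guarantees for every sequence $f_1,\dots,f_T$ as above.*

*(a) The basic search satisfies*

$$\mathbb E\sum_{t=1}^T f_t(S_t)\ \ge\ \Big(1-e^{-1}-\frac8p\Big)\theta_T^*-45\,n\,p^{3/2}\sqrt T .$$

*(b) A version with partial enumeration satisfies, for an absolute constant $C$,*

$$\mathbb E\sum_{t=1}^T f_t(S_t)\ \ge\ \Big(\gamma_p+\frac1{4p}\Big)\theta_T^*-n^{C}\sqrt T .$$

**Corollary 4.** *There is a randomised swap search that, on every fixed MCP instance and from every initial solution, makes a number of steps polynomial in $n$ and returns a solution of expected value at least $\gamma_p\theta^*$.*

We make three remarks. First, by Theorem 1 the constant $1-e^{-1}$ is optimal for polynomial-time methods unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Second, part (a) is informative only for large $p$, and the exponent in part (b) is far too large for practical use. Third, no bound depends on $|\mathcal J|$. The results therefore apply to objectives that are coverage functions with very many points. An example is expected coverage with independently busy ambulances [4], with at most one ambulance per base.

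Our starting point is the observation of Dughmi, Roughgarden and Yan [6] that expected coverage is concave in $y$ if each base $i$ is opened independently with probability $1-e^{-y_i}$. The gradient consists of expected marginal values $f(R\cup\{i\})-f(R)$. A swap search can see the first term when $|R|=p-1$, but it never sees the second. It thus knows the marginal values of closed bases only up to a common additive constant, while the marginal value of an open base is zero. So it cannot tell how much it loses by putting further weight on bases that are usually open already.

The new ingredient is a substitute for this missing quantity. We charge each base in proportion to its probability of being open, at a rate computed from the value of the current complete solution. This substitute can be far from the true quantity. Lemma 7 shows that the resulting direction nevertheless certifies the ratio $1-e^{-1}-O(1/p)$.

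The other tools are known: dependent rounding [5, 17], online gradient ascent [19], its use with a linear upper bound on the objective [16], grouping steps into blocks [1], and partial enumeration [13].

Section 2 proves Theorem 3 and Corollary 4. Section 3 shows that simulated annealing with uniformly random swaps stays at $1/2$, and that Corollary 4 fails for general submodular functions.

## 2. The guarantee of the swap search

The search remembers one weight per base. The proof has five steps:

1. turn the weights into a random solution,
2. define the update of the weights,
3. analyse the update on a single demand point,
4. make one swap at a time,
5. combine the results.

In Steps 1–3 we put $k=p-1$ and assume that $n\ge 3k/2$. For a vector $y$ and a set $A\subseteq\mathcal I$ we write $y(A)=\sum_{i\in A}y_i$ and $\bar A=\mathcal I\setminus A$. The indicator vector of $A$ is $\mathbf 1_A$, and $[\,\cdot\,]$ is the indicator of a statement.

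### 2.1. Step 1: turn weights into a solution

The weights form a vector in

$$P=\{y\in[0,1]^{\mathcal I}: y(\mathcal I)=k\}.$$

Given $y\in P$, define the opening probabilities

$$x_i=1-\sigma e^{-\tau y_i},$$

where $\tau\in[1,2]$ and $\sigma\in(0,1]$ are chosen as follows. At $\tau=\sigma=1$ we have $x(\mathcal I)\le k$. Raise $\tau$ until $x(\mathcal I)=k$. If $\tau$ reaches $2$ first, keep it there and lower $\sigma$ until $x(\mathcal I)=k$, which is possible since $n>k$. In particular, $\sigma=1$ or $\tau=2$.

Let $O$ be any set of $k$ bases, and put

$$W=\sum_{i\in\mathcal I}y_i(1-x_i),\qquad Y=\sum_{i\in O}(1-x_i),\qquad s=\frac{Y}{\tau W},\qquad \kappa=\frac{1+s\tau}{2}.$$

The search uses $W$. The set $O$ and the numbers $Y$, $s$ and $\kappa$ appear only in the analysis.

**Lemma 5.** *We have $\tau W\ge k/5$ and hence $W\ge k/10$. Furthermore,*

$$\kappa\ \ge\ \max\Big\{s,\ \frac{1+s}{2},\ \frac34\Big\}.$$

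**Proof.** Suppose that $\sigma<1$, so that $\tau=2$. By convexity, $e^{-2y_i}\le 1-y_i+e^{-2}y_i$. Therefore

$$n-k=\sigma\sum_i e^{-2y_i}\le\sigma\,(n-k+e^{-2}k).$$

Since $n-k\ge k/2$, this gives $\sigma\ge1/(1+2e^{-2})>3/4$. Thus in all cases

$$\tau W\ \ge\ \sigma\tau e^{-\tau}k\ \ge\ \tfrac34\cdot 2e^{-2}k\ \ge\ k/5 .$$

The bound $\kappa\ge(1+s)/2$ follows from $\tau\ge1$.

Next we claim that $(2-\tau)k\le\tau W$. This is clear if $\tau=2$. Otherwise $\sigma=1$, and we use the trapezoid bound $2(1-e^{-\lambda})\le\lambda(1+e^{-\lambda})$ for $\lambda\ge0$. Taking $\lambda=\tau y_i$ and summing over $i$ gives $2k\le\tau k+\tau W$, as claimed. Since $Y\le k$, it follows that $s(2-\tau)\le1$, which is the bound $\kappa\ge s$.

Finally, $(1+y_i)(1-x_i)\le(1+y_i)e^{-y_i}\le1$, so $y_i(1-x_i)\le x_i$. We use this for $i\notin O$, and $y_i\le1$ for $i\in O$. As $x(\bar O)=k-x(O)=Y$, we obtain $W\le Y+x(\bar O)=2Y$. Hence $s\tau\ge1/2$ and $\kappa\ge3/4$. $\square$

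We round $x$ with the following known tool. A short proof is included in the Appendix.

**Lemma 6** ([5, 17]). *Let $x\in[0,1]^{\mathcal I}$ with $x(\mathcal I)=k$. In linear time one can sample a set $R$ of exactly $k$ bases such that $\Pr(i\in R)=x_i$ for all $i$, and*

$$\Pr(i\in R,\ R\cap N=\emptyset)\ \ge\ x_i\Pr(R\cap N=\emptyset)\qquad\text{for all }N\subseteq\mathcal I,\ i\notin N. \tag{1}$$

*In particular, $\Pr(R\cap N=\emptyset)\le\prod_{i\in N}(1-x_i)$.*

### 2.2. Step 2: update the weights

For now we allow the search to jump to any complete solution. Given $y\in P$, a *round* with coverage function $f$ proceeds as follows.

1. Compute $x$ and sample $R$ by Lemma 6.
2. Choose $i$ uniformly from $\bar R$, open $S=R\cup\{i\}$, and observe $f(S)$.
3. Replace $y$ by the Euclidean projection of $y+\eta g$ onto $P$, where $\eta>0$ is a step size and

$$g=\frac{f(S)}{W}\Big((n-k)\big(y(\bar R)\,\mathbf 1_{\{i\}}+y_i\mathbf 1_R\big)-\frac12\,x\Big). \tag{2}$$

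The term $-x/2$ is the charge described in Section 1.2. If $f(S)\in[0,1]$, then Lemma 5 gives

$$\|g\|_2\ \le\ \frac{10}{k}\Big((n-k)\sqrt{k^2+k}+\frac{\sqrt k}{2}\Big)\ \le\ 15n. \tag{3}$$

We now compute the progress towards $O$. Since $y(\mathcal I)=|O|=k$, we have $\langle x,\mathbf 1_O-y\rangle=W-Y$ and

$$\big\langle y(\bar R)\mathbf 1_{\{i\}}+y_i\mathbf 1_R,\ \mathbf 1_O-y\big\rangle=y(\bar R)\,[i\in O]-y_i\,|O\setminus R| .$$

The right-hand side sums to zero over $i\in\bar R$. When we average over $i$, we may therefore subtract the unobserved value $f(R)$ from $f(R\cup\{i\})$ in this part of (2). Using $\kappa=1+(Y-W)/(2W)$, we obtain

$$\begin{aligned}\mathbb E\big(f(S)+\langle g,\mathbf 1_O-y\rangle\big)={}&\kappa\,\mathbb E f(S)\\&+\frac1W\,\mathbb E\sum_{i\in\bar R}\big(f(R\cup\{i\})-f(R)\big)\big(y(\bar R)[i\in O]-y_i|O\setminus R|\big).\end{aligned} \tag{4}$$

### 2.3. Step 3: analyse a single demand point

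The next lemma is the core of the proof. It says that any shortfall in the value of $S$ is matched by progress of the weights towards $O$.

**Lemma 7.** *Let $f$ be a coverage function, and let $d_0$ be the total demand of the points that are covered by every base. Put $\beta=1-e^{-1}-6.4/k$. For every $y\in P$ and every set $O$ of $k$ bases,*

$$\mathbb E\big(f(S)+\langle g,\mathbf 1_O-y\rangle\big)\ \ge\ \beta f(O)+\big(\tfrac34-\beta\big)d_0 .$$

**Proof.** The distribution of $(R,i)$ depends only on $y$, so both sides are linear in the demands. It suffices to consider one point of demand $1$, covered by a set $N$ of bases. Let $V$ denote the left-hand side, let $A$ be the event that $R\cap N=\emptyset$, and put $u=\Pr(A)$.

If $u=0$, then (4) gives $V=\kappa\ge3/4$, which is enough. This includes the case $N=\mathcal I$. From now on assume that $u>0$, so that $d_0=0$, and write $u=e^{-h}$. By Lemma 6 and the definition of $x$,

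$$h\ \ge\ -\sum_{i\in N}\ln(1-x_i)\ \ge\ \max\{\tau y(N),\ x(N)\}. \tag{5}$$

The marginal value $f(R\cup\{i\})-f(R)$ is $1$ if $A$ occurs and $i\in N$, and it is $0$ otherwise. Also, $\mathbb Ef(S)\ge1-u$. So (4) gives

$$V\ \ge\ \kappa(1-u)+\frac uW\big(|O\cap N|\,W'-y(N)\,Y'\big), \tag{6}$$

where $W'=\mathbb E(y(\bar R)\mid A)$ and $Y'=\mathbb E(|O\setminus R|\mid A)$.

To bound these, let $x'_i=\Pr(i\in R\mid A)$. Then $x_i'=0$ on $N$, and $x'_i\ge x_i$ outside $N$ by (1). Both $x$ and $x'$ sum to $k$, so the increases outside $N$ add up to $x(N)$. As $0\le y_i\le1$, this yields

$$W'\ge W-x(N),\qquad Y'\le Y+x(O\cap N). \tag{7}$$

*Case 1: $O\cap N=\emptyset$.* By (5)–(7) and $\kappa\ge s$,

$$V\ \ge\ \kappa(1-u)-s\,uh\ \ge\ s\,(1-u-uh)\ \ge\ 0,$$

where the last step uses $(1+h)e^{-h}\le1$.

*Case 2: $O\cap N\ne\emptyset$.* Since $W'\ge0$, we may replace $|O\cap N|$ by $1$ in (6). By (5) and (7), we have $W'\ge W-h$, $Y'\le Y+h$ and $y(N)\le h/\tau$. Hence

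$$V\ \ge\ \psi-\frac{uh}{W}-\frac{uh^2}{\tau W},\qquad\text{where }\ \psi=\kappa(1-u)+u-s\,uh .$$

We have $uh\le e^{-1}$ and $uh^2\le4e^{-2}$. By Lemma 5, the two subtracted terms total at most $(10e^{-1}+20e^{-2})/k\le6.4/k$. It remains to show that $\psi\ge1-e^{-1}$.

If $s\ge1$, then

$$\psi\ \ge\ s(1-u-uh)+u\ \ge\ 1-uh\ \ge\ 1-e^{-1}.$$

If $s<1$, put $s'=\max\{s,1/2\}$. Lemma 5 gives $\kappa\ge(1+s')/2$, so

$$\psi\ \ge\ \frac{1+s'}{2}(1-u)+u-s'uh .$$

This bound is affine in $s'\in[1/2,1]$, so it suffices to check the endpoints. At $s'=1$ it equals $1-uh\ge1-e^{-1}$. At $s'=1/2$ it equals $\frac34+\frac14(1-2h)e^{-h}$. This expression is smallest at $h=3/2$, where its value is

$$\tfrac34-\tfrac12e^{-3/2}\ >\ 0.638\ >\ 1-e^{-1}.\qquad\square$$

### 2.4. Step 4: make one swap at a time

We say that a method that may jump has *guarantee* $(\alpha,K)$, with $\alpha\in[0,1]$, if it satisfies the following. For every number of rounds $B$, every fixed sequence of coverage functions $\phi_1,\dots,\phi_B$ with values in $[0,1]$ on complete solutions, and every complete solution $O^*$,

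$$\mathbb E\sum_{b=1}^B\phi_b(S_b)\ \ge\ \alpha\sum_{b=1}^B\phi_b(O^*)-K\sqrt B .$$

The method knows $B$, and in round $b$ it observes only $\phi_b(S_b)$.

**Lemma 8.** *Given a method with guarantee $(\alpha,K)$ and an integer $L>p$, there is a swap search with*

$$\mathbb E\sum_{t=1}^Tf_t(S_t)\ \ge\ \alpha\Big(1-\frac pL\Big)\theta_T^*-(2K+1)\sqrt{LT}.$$

**Proof.** If $T<L$, the right-hand side is negative, so assume that $T\ge L$. Choose $\ell$ uniformly from $\{0,\dots,L-1\}$ and stay at $S_0$ for $\ell$ steps. Divide the following steps into $B=\lceil T/L\rceil$ blocks of length $L$, taking $f_t=0$ for $t>T$.

Each block simulates one round. During its first $p$ steps we walk by single swaps to the solution chosen by the method. We stay there during the remaining steps, which we call *working steps*. Let $\phi_b$ be $1/L$ times the sum of the $f_t$ over the working steps of block $b$. This is a coverage function, and at the end of the block we know its value on the chosen solution.

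Let $O^*$ attain $\theta_T^*$. Given $\ell$, the sequence $(\phi_b)$ is fixed. The expected total value, conditional on $\ell$, is therefore at least

$$\alpha\sum_{t\text{ working}}f_t(O^*)-LK\sqrt B .$$

Every step $t\ge L$ is a working step with probability $1-p/L$. The earlier steps contribute at most $L\le\sqrt{LT}$ to $\theta_T^*$. Since $L\sqrt B\le2\sqrt{LT}$, the claim follows. $\square$

### 2.5. Step 5: combine the results

We need two standard facts. The first concerns projected gradient ascent [19]. Suppose it runs for $B$ rounds on a compact convex set of diameter at most $D$, with arbitrary vectors $g_b$ of norm at most $G$ and step size $\eta=D/(G\sqrt B)$. Then its iterates $y^b$ satisfy, for every point $y^*$ of the set,

$$\sum_{b=1}^B\langle g_b,y^*-y^b\rangle\le DG\sqrt B. \tag{8}$$

This follows by summing $\|y^{b+1}-y^*\|^2\le\|y^b-y^*\|^2-2\eta\langle g_b,y^*-y^b\rangle+\eta^2G^2$ over $b$. The diameter of $P$ is at most $\sqrt{2k}$. By (3), the bound in (8) is thus at most $22n\sqrt{pB}$ for our weights.

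Second, let $\Phi=\sum_b\phi_b$ and let $O^*$ be a complete solution. Order $O^*$ greedily with respect to $\Phi$, and let $O_z$ consist of its first $z$ bases. The increments are non-increasing, so

$$\Phi(O_z)\ge\frac zp\,\Phi(O^*)\qquad\text{for }0\le z\le p. \tag{9}$$

**Proof of Theorem 3(a).** We may assume that $p\ge13$, since otherwise the stated factor is negative. Then $\beta>0$.

If $n<3p/2$, a uniformly random complete solution contains each base with probability more than $2/3$. Choosing one in every round has guarantee $(2/3,0)$.

Otherwise, run the rounds of Step 2 from any point of $P$. Apply Lemma 7 in each round, conditionally on the past, with $O=O_{p-1}$. Summing over the rounds and using (8) and (9) gives

$$\mathbb E\sum_b\phi_b(S_b)\ \ge\ \beta\,\frac{p-1}{p}\,\Phi(O^*)-22n\sqrt{pB}.$$

In both cases we have guarantee $(1-e^{-1}-7.04/p,\ 22n\sqrt p)$. Now apply Lemma 8 with $L=p^2$. The factor decreases by less than $0.64/p$, and the additive term is at most $45np^{3/2}\sqrt T$. $\square$

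**Proof of Theorem 3(b).** Put $\delta=1/(10p)$ and $L=10p^2$. We use that $\gamma_p\le3/4$ and $\gamma_p\le1-e^{-1}+1/(ep)$. The second bound follows from $(1-1/p)^{p-1}\ge e^{-1}$.

First suppose that $p\ge100$ and $n\ge3p/2$. For every set $Z$ of $70$ bases we keep a *copy* of the method of Step 2. Copy $Z$ always opens $Z$, and it has its own weights on $\mathcal I\setminus Z$, with $k=p-71$. Note that $n-70\ge3k/2$ and $0<\beta<3/4$.

On non-empty subsets of $\mathcal I\setminus Z$, the function $S\mapsto\phi_b(Z\cup S)$ agrees with a coverage function in which the points covered by $Z$ are covered by every base. So Lemma 7 applies to copy $Z$, with $d_0\ge\phi_b(Z)$.

Let $M$ be the number of copies. We also keep a probability vector $w$ on the copies. Each round is of one of two kinds.

* With probability $1-\delta$, draw a copy from $w$ and let it choose the solution. Nothing is updated.
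* With probability $\delta$, draw a copy uniformly, let it choose the solution, and update its weights by (2). Also make a projected gradient step on $w$, in the direction of the unit vector of that copy multiplied by the observed value.

All step sizes are chosen as in (8). A vector that is not updated in a round is regarded as receiving the direction $0$.

Let $F_b(Z)$ be the expected value, given the past, of the solution that copy $Z$ would choose in round $b$. Each copy is updated with probability $\delta/M$, independently of the past. Taking expectations in (8) for $w$ gives, for every $Z$,

$$\mathbb E\sum_b\langle w^b,F_b\rangle\ \ge\ \mathbb E\sum_bF_b(Z)-\frac M\delta\sqrt{2B}. \tag{10}$$

Now take $Z=O_{70}$ and $O=O_{p-1}\setminus Z$. Lemma 7, together with (8) for the weights of this copy, gives

$$\mathbb E\sum_bF_b(Z)\ \ge\ \beta\,\Phi(O_{p-1})+\big(\tfrac34-\beta\big)\Phi(Z)-\frac M\delta\,22n\sqrt{pB}.$$

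By (9), the first two terms on the right are together at least $\alpha\Phi(O^*)$, where

$$\alpha=\frac{\beta(p-71)+52.5}{p}=1-e^{-1}+\frac{46.1-71(1-e^{-1})}{p}\ \ge\ 1-e^{-1}+\frac{1.2}{p}.$$

Given the past, the expected value in round $b$ is at least $(1-\delta)\langle w^b,F_b\rangle$. So the method has guarantee $((1-\delta)\alpha,\,n^{O(1)})$. After Lemma 8 the factor is

$$(1-\delta)^2\alpha\ \ge\ \alpha-2\delta\ \ge\ 1-e^{-1}+\frac1p\ \ge\ \gamma_p+\frac1{4p}.$$

Two cases remain. If $p\ge100$ and $n<3p/2$, random solutions and Lemma 8 give the factor $\frac23(1-\delta)\ge1-e^{-1}+1/p$.

If $p<100$, use one copy for each complete solution, and let that copy always choose its own solution. Then $M\le n^{99}$. By (10) and Lemma 8 the factor is $(1-\delta)^2\ge0.9\ge\gamma_p+1/(4p)$. $\square$

**Proof of Corollary 4.** First walk through $\lceil n/p\rceil$ complete solutions that together contain every base. Let $U$ be $p$ times the largest value seen. Every single base covers demand at most $U/p$, so $\theta^*\le U\le p\theta^*$. If $U=0$, we are done.

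Otherwise, apply Theorem 3(b) with $f_t=f/U$ and $T=\lceil(4p^2n^C)^2\rceil$. The average value of the visited solutions has expectation at least

$$\Big(\gamma_p+\frac1{4p}\Big)\theta^*-\frac{n^CU}{\sqrt T}\ \ge\ \gamma_p\theta^*.$$

Return the best of these solutions. $\square$

## 3. Two worst-case families

Both families below are derived from the worst-case instance of [12]. In both statements $p$ is fixed and $n\to\infty$.

### 3.1. Accepting every improvement

Allowing downhill swaps is not enough to pass $1/2$. The next statement covers simulated annealing with uniform proposals and any cooling schedule. Lower bounds of this kind for the independent set problem appear in [2].

**Proposition 9.** *Fix integers $r\ge1$ and $p>2r$. Consider a method that starts at a uniformly random complete solution and proposes a uniformly random swap in each iteration. Suppose it accepts every strictly improving proposal and treats the other proposals by an arbitrary rule. There are MCP instances on which, with probability $1-o(1)$, all solutions visited in the first $n^r$ iterations have value at most $\frac{p}{2p-2r}\theta^*$.*

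**Proof.** Take $p$ special bases and $p$ classes of $m$ identical bases, so that $n=p(m+1)$. For each class and each special base, there is a point of demand $1$ covered by exactly that class and that base. Each special base also covers a private point of demand $p-2r$.

A solution that meets $a$ classes and contains $b$ special bases has value $a(p-b)+b(2p-2r)$. Thus $\theta^*=p(2p-2r)$. If $b\le r$, then $a\le p-b$ shows that the value is at most $p^2-b(2r-b)\le p^2$. Initially $b=0$ with probability $1-o(1)$, so it suffices to show that $b$ is unlikely to reach $r+1$.

Suppose that $1\le b\le r$. If $a<p-b$, replacing a duplicate by a base of a missing class is an improvement. If $a=p-b$, replacing a special base by a base of a missing class gains $2r-2b+1>0$. In either case such a swap is proposed with probability at least $p^{-2}$, and it raises $a$ without raising $b$. Hence $b$ returns to $0$ within $p$ iterations with probability at least $c=p^{-2p}$, whatever the history.

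Put $H=p\lceil(r+1)c^{-1}\ln m\rceil+1$. For $b$ to move from $0$ to $r+1$, one of two events must occur in some window of $H$ consecutive iterations.

* We have $1\le b\le r$ throughout the window. This has probability at most $m^{-r-1}$.
* At least $r+1$ proposals in the window open a special base. Each proposal does so with probability at most $1/m$, so this has probability at most $(H/m)^{r+1}$.

A union bound over the $n^r$ starting times of the window gives $o(1)$. $\square$

### 3.2. General submodular functions

The barrier for queries of one fixed size is due to [20]. We give a short version for fixed $p$, using the hidden-set argument of Nemhauser and Wolsey [13].

**Proposition 10.** *Fix $1\le\rho<p$ and put $q=p-\rho+1$. Consider a randomised method that evaluates only complete solutions, and only $o(n^{\rho+1})$ of them. For some non-decreasing submodular function $f$ with $f(\emptyset)=0$, its expected ratio is at most*

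$$1-\frac{q(q-1)}{p(2q-1)}+o(1).$$

**Proof.** Let $O$ be a uniformly random complete solution. For $S\subseteq\mathcal I$ put $a=|S\setminus O|$ and $c=|O\setminus S|$. Define $f(S)=p(2q-1)-\Delta(a,c)$, where

$$\Delta(a,c)=\begin{cases}c(2q-1-a)&\text{if }a\le q-1,\\ \max\{c(2q-1-a),\ q(c+q-1-a),\ 0\}&\text{if }a\ge q-1.\end{cases}$$

The first entry of the maximum minus the second equals $(c-q)(q-1-a)$. It follows that

$$\Delta(a,c)-\Delta(a+1,c)=\begin{cases}c&\text{if }a\le q-2,\\ \min\{c,q\}&\text{if }q-1\le a\le2q-2,\\ q\,[c\ge a-q+2]&\text{if }a\ge2q-1.\end{cases}$$

This difference is non-negative, non-increasing in $a$, and non-decreasing in $c$. Moreover, $\Delta(a,\cdot)$ is convex, non-negative and zero at $c=0$, so it is non-decreasing. Together these properties show that $f$ is non-decreasing and submodular. We have $f(\emptyset)=0$ and $f(O)=p(2q-1)$.

A complete solution with $|S\cap O|\le\rho$ has $a=c\ge q-1$, and then $\Delta=q(q-1)$. Fix the random choices of the method, and answer every query with the value $p(2q-1)-q(q-1)$. The resulting queries and output do not depend on $O$. Each of them meets $O$ in more than $\rho$ bases with probability $O(n^{-\rho-1})$. With probability $1-o(1)$, all answers are therefore correct and the output has this same value. Averaging over $O$ proves the claim. $\square$

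For $\rho=1$ the bound is $p/(2p-1)$, the 1-Swap ratio of Theorem 2. For every fixed $\rho$ it tends to $1/2$ as $p$ grows. Hence Corollary 4 does not extend to general submodular functions, although the two classes have the same 1-Swap locality gap [12, 14].

## Appendix. Proof of the rounding lemma

We construct a random vector $X\in\{0,1\}^{\mathcal I}$ with mean $x$ and coordinate sum $x(\mathcal I)$. It will satisfy $\mathbb E(\phi\psi)\le\mathbb E\phi\,\mathbb E\psi$ whenever $\phi$ and $\psi$ are non-decreasing functions of disjoint sets of coordinates.

We use induction on the number of coordinates, for all vectors with an integer sum. If $x$ is integral, take $X=x$. Otherwise it has two fractional coordinates, say $x_1$ and $x_2$. Merge them into one coordinate $x_*$, sample the shorter vector, and toss an independent coin as follows.

* If $x_1+x_2\le1$, let $x_*=x_1+x_2$. Heads has probability $x_1/(x_1+x_2)$. Set $(X_1,X_2)=(X_*,0)$ on heads and $(0,X_*)$ on tails.
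* If $x_1+x_2>1$, let $x_*=x_1+x_2-1$. Heads has probability $(1-x_2)/(2-x_1-x_2)$. Set $(X_1,X_2)=(1,X_*)$ on heads and $(X_*,1)$ on tails.

The means and the sum are as required. Given the coin, $\phi$ and $\psi$ are non-decreasing functions of disjoint sets of coordinates of the shorter vector. By induction, their conditional covariance is non-positive.

Changing tails to heads cannot lower $X_1$ or raise $X_2$. If one function depends on $X_1$ and the other on $X_2$, their conditional means therefore move in opposite directions. Otherwise one of the conditional means does not depend on the coin. In both cases the conditional means have non-positive covariance, which completes the induction.

Let $R=\{i:X_i=1\}$. Taking $\phi=X_i$ and $\psi=-[R\cap N=\emptyset]$ gives (1). The product bound follows by adding the elements of $N$ one at a time. $\square$
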